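# One Model Is Enough: Near-Optimal Experiments from Least-Squares Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are collinear, many regression models fit the data equally well. Bechavod, Ligett, Wu and Ziani showed that a learner who breaks these ties suitably, over $d$ epochs, leads strategic agents to reveal which of the $d$ features affect the label. We ask how a *single* tie-break compares with the best controlled experiment. We find that it loses only a factor $O(1+q)$ in sample size, where $q$ is the elasticity of the population's response. This factor is tight, and depends neither on the dimension nor on the pattern of collinearity. The posted model solves a convex program and is nearly the least gameable of all least-squares solutions. For $l$ known, generic cost types and $k$ unidentified directions, we further show that exactly $\lceil k/l\rceil$ epochs are needed for identification.

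## 1 Introduction

A published scoring rule changes the people it scores. When they make real changes to their features, they also generate evidence about which features matter. Bechavod, Ligett, Wu and Ziani [4] turn this observation into a recovery guarantee. Their learner only posts least-squares fits, so she never deploys a model that her data contradict. Her one freedom is the choice among equally good fits. She uses it to place a very large weight on an unexplored direction, and after $d$ epochs no such direction is left.

This paper asks how much that freedom is worth. Consider two lenders with the same collinear records. The first publishes one formula that fits the records, and applies it to every applicant. The second runs an adaptive trial: she inspects each applicant's costs and dictates how he spends his effort. How many more applicants does the first lender need to learn the true model equally well?

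One might expect a large gap. Each applicant invests only in the feature with the best return, so a typical formula leaves many features almost untouched. Indeed, standard tie-breaking rules can be exponentially worse than the trial.

We show that a well-chosen tie-break closes the gap up to one parameter of the population. Suppose that raising a feature's weight by one percent raises the mean squared investment in it by at most about $q$ percent. Then a single least-squares solution is within a factor $O(1+q)$ of the best adaptive trial, on every instance. For example, take any population and perturb its costs by independent Laplace noise of relative size $\omega$. The factor is then $O(1/\omega)$.

The rule is to post the *least gameable* fit, after adding a small random linear term to the objective. Two facts explain why this works. First, the agents' gain from gaming is a convex function of the model, and it can only curve in directions in which agents are investing. Second, the minimizer of a randomly tilted convex function tends to lie where the function curves in all directions.

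With finitely many cost types, as in [4], responses jump and the elasticity is infinite. For that case we give a topological argument showing that one tie-break can send all the types in linearly independent directions.

Unlike the rule of [4], our rules use information about costs. Approximate information suffices for the main result, and we show that some is necessary.

## 2 Related Work

The closest work is [4], whose agents and least-squares constraint we adopt. Its Theorem 5.2 uses $d$ epochs and gives squared error $O(d^3\log d/(\lambda^2T))$ from $T$ agents. Here $\lambda$ depends on the angles between the span of the data and the coordinate subspaces. That bound is not compared with an optimal experiment.

Shavit, Edelman and Axelrod [14] choose decision rules to improve the conditioning of the data. Their gaming agents all take the same action, so each rule adds one new direction. Harris et al. [7] use variation across deployed rules as an instrument. Yan, Gupta and Lipton [16] discover causal graphs with linearly or quadratically many deployments. Jagadeesan, Mendler-Dünner and Hardt [8] advocate models in which the aggregate strategic response is smooth. We know of no earlier guarantee that one posted model competes with all adaptive experiments.

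In contextual bandits, diversity can make greedy play informative [3, 9]. Those assumptions make every posted model informative, which is false here (Example 3.3). Designs for stochastic contexts [13, 17] mix policies that select actions by their uncertainty. Our learner has only one linear score, and the agents select the actions.

Several of our tools come from elsewhere. Our elasticity condition is a multiplicative analogue of the differential consistency and hazard-rate conditions of Abernethy, Lee and Tewari [2]. Bounding the trace of a Hessian by Gaussian integration by parts appears in [1]. Random linear tilts are known in privacy as objective perturbation [5], and Kelner and Spielman [10] combine random objectives with perturbed constraints. The use of a dual norm to measure the best attainable variance goes back to Elfving [6].

## 3 Model

An agent has unmodified features $x\in\mathbb R^d$ with mean zero and covariance $\Sigma$. He changes them to $\bar x=x+\Delta$. The learner observes $\bar x$ and $\bar y=\beta^{*\top}\bar x+\varepsilon$, where $\beta^*\in\mathbb R^d$ is unknown and $\varepsilon$ is independent noise with mean zero and variance $\sigma^2$. Agents are i.i.d.

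**Ties.** Let $U=\ker\Sigma$ have dimension $k\ge1$. The learner starts with unmodified data spanning $U^\perp$, so her set $L$ of least-squares solutions is a translate of $U$. In the limit of a long history, $\beta^*\in L$. Further unmodified data cannot locate $\beta^*$ within $L$.

**Agents' responses.** An agent has a budget $B>0$ and costs $c_j>0$, independent of $x$. He can afford any $\Delta$ with $\sum_jc_j|\Delta_j|\le B$. We call $a_j=B/c_j$ his *reach* in feature $j$, and assume $\mathbb E a_j^2<\infty$. Facing a model $\beta\ne0$, he picks a feature $j$ maximizing $a_j|\beta_j|$ and sets $\Delta=\operatorname{sgn}(\beta_j)a_je_j$.

The root-mean-square gain in score is the norm
$$G(\beta)=\Big(\mathbb E\max_j a_j^2\beta_j^2\Big)^{1/2},$$
which we call the *gameability* of $\beta$. The responses carry the information matrix
$$M(\beta)=\mathbb E[\Delta\Delta^\top]=\operatorname{diag}(m_1(\beta),\dots,m_d(\beta)).$$
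Write $A_U$ for the restriction of a quadratic form $A$ to $U$, and define
$$V_\tau(\beta)=\operatorname{tr}\big[(M(\beta)+\tau I)_U^{-1}\big],\qquad V=V_0 .$$
The trace is $+\infty$ if the form is singular. If $\beta^*\in L$ and $\beta$ is posted to $n$ agents, least squares over $L$ has asymptotic total variance $\sigma^2V(\beta)/n$.

**The benchmark.** An *experimenter* sees the past and the current agent's features and costs, and then dictates any affordable $\Delta_t$. This includes every adaptive way of posting models. Since $|v^\top\Delta|\le\max_ja_j|v_j|$, her average information $Q=\frac1n\sum_t\mathbb E[\Delta_t\Delta_t^\top]$ satisfies
$$v^\top Qv\le G(v)^2\quad\text{for all }v\in U.\tag{1}$$
Let $G_*(y)=\max\{\langle y,v\rangle:v\in U,\ G(v)\le1\}$, and let $g$ be a standard Gaussian vector in $U$. The difficulty of an instance will be measured by
$$W=\mathbb E\,G_*(g)^2 .$$
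A maximum is at least an average, so $G(v)^2\ge\|v\|_2^2\min_j\mathbb Ea_j^2/d$. Hence, wherever $U$ lies,
$$W\le kd\big/\min_j\mathbb Ea_j^2.\tag{2}$$

**Definition 3.1 (Elasticity).** Let $q,\tau\ge0$. The population is *$(q,\tau)$-elastic* if, for every $\beta\neq0$, the best feature is almost surely unique, and multiplying $\beta_j$ by any $r\ge1$ multiplies $m_j(\beta)+\tau$ by at most $r^q$. When $\tau=0$ we say *$q$-elastic*.

**Examples.** The following claims are verified in Appendix A.4.

**Example 3.2 (Elastic populations).** Take any reach vector $\bar a$ with finite second moments, such as the finitely many types of [4]. Let $a_j=\bar a_je^{\omega\xi_j}$, with $\xi_j$ i.i.d. and independent of $\bar a$.

- If $\xi_j$ is standard Laplace and $\omega<1/2$, the population is $(1/\omega-2)$-elastic.
- If $\xi_j$ is standard Gaussian, then for every $\theta\in(0,1)$ it is $(q,\tau)$-elastic with $q=(1+\sqrt{2\log(1/\theta)})/\omega$ and $\tau=\theta\max_j\mathbb Ea_j^2$.

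An explicit example is the *Fréchet population*. Here the $a_j$ are i.i.d. with $\Pr[a_j\le z]=\exp(-z^{-p})$ and $p=q+2>2$. It is $q$-elastic, and with $\Gamma=\mathbb Ea_1^2$,
$$G(\beta)^2=\Gamma\|\beta\|_p^2,\qquad m_j(\beta)=\Gamma\big(|\beta_j|/\|\beta\|_p\big)^q.\tag{3}$$

Elasticity alone does not make the usual tie-breaks informative.

**Example 3.3.** Take the Fréchet population with $d=3$ and $\beta^*=(1,0,1)$, and let $x_1=x_2$ be the only collinearity. The minimum-norm fit is $(\frac12,\frac12,1)$, which is also the least gameable fit. By (3) it has $V\ge2^q/\Gamma$, while $W\le3/\Gamma$.

A random direction also fails. If $\Sigma=0$ and $\beta$ is standard Gaussian, then $\min_j|\beta_j|\le\max_j|\beta_j|/d$ with constant probability. In that case $V\ge d^q/\Gamma$, while $W\le d^2/\Gamma$.

## 4 Recovery Guarantees from a Single Epoch

We study the following tie-breaking rule.

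> **Algorithm 1: Tilted Least-Gameable Tie-Breaking** (parameter $\eta\in(0,1]$)
>
> 1. Let $G_0=\min_{\beta\in L}G(\beta)$ and $s=\eta G_0/(2\sqrt W)$. If $G_0=0$, take any $s>0$.
> 2. Draw a standard Gaussian vector $g\in U$.
> 3. Pick $\hat\beta\in\arg\min_{\beta\in L}\ \tfrac12G(\beta)^2-s\langle g,\beta\rangle$.
> 4. Post $\hat\beta$ to all $n$ agents, then re-train.

Step 3 is a convex program. The vector $g$ is drawn once, so all agents face the same model.

**Theorem 4.1 (Information from One Tie-Break).** *Suppose the population is $(q,\tau)$-elastic, and let $K=(2q+1)(2+4/\eta)$. For every $d$, $\Sigma$ and $L$,*
$$\mathbb E\,V_\tau(\hat\beta)\le K\,W .$$
*If $G_0>0$, then also $\mathbb E\,G(\hat\beta)^2\le(1+\eta)^2G_0^2$.*

The quantity $W$ cannot be beaten, even with full control over the agents.

**Theorem 4.2 (Lower Bound for Every Experiment).** *Let the noise be Gaussian. For every population, every experimenter with $n$ agents and every estimator $\tilde\beta$,*
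$$\sup_{\beta^*\in L}\mathbb E\|\tilde\beta-\beta^*\|_2^2\ge\sigma^2W/n .$$

For $q$-elastic populations, therefore, adaptivity, individual treatment and direct control are together worth at most a factor $K$. Exploration also does not require inviting heavy gaming. When $\beta^*\in L$ we have $G_0\le G(\beta^*)$, so the posted model is at most slightly more gameable than the true one.

*Proof sketch for Theorem 4.1.* The details are in Appendix A. We first show that the curvature of $\frac12G^2$ at $\beta$ is at most $(2q+1)(M(\beta)+\tau I)$. In a direction with little information the objective is thus nearly flat, and $\hat\beta$ is very sensitive to the tilt. Gaussian integration by parts bounds the average total sensitivity by $\mathbb E\langle g,\hat\beta\rangle/s$. Comparing $\hat\beta$ with the least gameable fit bounds this by $(2+4/\eta)W$. ∎

We next give a finite-sample statement. Let $\mu_4=\mathbb E(\|x\|_2+\max_ja_j)^4$. Let $\rho$ be the least number such that $G(z)^2\le\rho\,z^\top\Sigma z$ on $U^\perp$, with $\rho=0$ if $\Sigma=0$. It compares the size of modifications with the natural variation of the features.

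**Corollary 4.3 ($\ell_2$ Recovery).** *Suppose the population is $q$-elastic and $\mu_4<\infty$. Consider either of the following.*

1. *$\beta^*\in L$, $\tilde\beta$ is the least-squares fit over $L$ to the $n$ new observations, and $S=KW$.*
2. *$\beta^*$ is arbitrary, $\tilde\beta$ is the unconstrained fit to these observations, and $S=\operatorname{tr}\Sigma^\dagger+(1+\rho)KW$.*

*If $n\ge8\mu_4(S/\delta)^2\log(d/\delta)$, then with probability at least $1-3\delta$,*
$$\|\tilde\beta-\beta^*\|_2^2\le\frac{2\sigma^2S}{\delta n}.$$

**Remark 4.4.** A small $\tau$ is harmless. If $\tau V_\tau\le\frac12$, every eigenvalue of $M_U$ is at least $\tau$, and so $V\le2V_\tau$. Thus $\tau\le\delta/(2KW)$ gives $V(\hat\beta)\le2KW/\delta$ with probability at least $1-\delta$. By (2), Gaussian cost noise adds only the square root of a logarithm to $K$.

The phenomenon is not specific to squared error. A tie-break can imitate any given experiment in all directions of $U$ at once.

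**Theorem 4.5 (Imitating an Experiment).** *Suppose the population is $(q,\tau)$-elastic, $Q\succeq0$ satisfies (1), and $\eta\in(0,1)$. Then some nonzero $\beta\in L$ has*
$$(M(\beta)+\tau I)_U\succeq\frac{\eta}{2q+1}\,Q_U .$$
*If $G_0>0$, it can be chosen with $G(\beta)\le\frac{1+\eta}{1-\eta}G_0$.*

The linear dependence on $q$ is necessary.

**Proposition 4.6 (Tightness).** *For every even $q\ge2$ there is a $q$-elastic instance with $k=2$ in which every $\beta\in L$ has $V(\beta)\ge(q+2)W/2$, while some experimenter has $\operatorname{tr}Q_U^{-1}\le2W$.*

Finally, we determine the price of misjudging the costs.

**Proposition 4.7 (Approximate Costs).** *Run Algorithm 1 for a $q$-elastic reach vector $a$. Suppose the true reach $a'$, which need not be elastic, can be coupled with $a$ so that $a_j\le a'_j\le\Lambda a_j$ for all $j$. With primes denoting true quantities,*
$$\mathbb E\,V'(\hat\beta)\le\Lambda^{q+2}K\,W'.$$
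*For $q>0$, no rule that posts one model knowing only $a$ and $\Lambda$ can guarantee a factor below $\Lambda^q/8$.*

**Remark 4.8.** Costs known to relative accuracy $1/(q+2)$ lose only a factor $e$. Much less knowledge still gives a dimension-free bound. In the Laplace case of Example 3.2, suppose all $\bar a_j$ lie in an unknown interval $[b,\Lambda b]$. Algorithm 1 is unaffected by a common rescaling of reaches, so the learner can run it with $\bar a\equiv1$. Knowing only $\omega$, she is within a factor $\Lambda^{1/\omega}K$ of every experimenter.

## 5 Exploration with Finitely Many Cost Types

We now return to the population of [4], which has $l$ reach vectors $a^1,\dots,a^l$ with probabilities $\pi^i>0$. The learner re-trains on all her data after each epoch of $n$ agents and posts a least-squares solution.

An epoch can explore at most $l$ new directions if agents of one type respond alike. It is not clear that this many can be reached. The weights of collinear features are tied together, so steering one type toward a feature moves the other types too.

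**Theorem 5.1 (Optimal Number of Epochs).** *Fix $\Sigma$ and $l$. For Lebesgue-almost every $(a^1,\dots,a^l)\in(0,\infty)^{dl}$ there is a tie-breaking rule under which every type has a unique best response in each of the first $\lceil k/l\rceil$ epochs. If every type appears in each of these epochs, the observations then have rank $d$.*

*If agents of one type respond alike within an epoch, no sequence of posted models reaches rank $d$ sooner.*

All types appear with probability at least $1-l\lceil k/l\rceil e^{-n\min_i\pi^i}$. In particular, one epoch suffices when $l\ge k$.

*Proof sketch.* The details are in Appendix B. Let $m=\min(k,l)$. The Borsuk–Ulam theorem gives a direction in $U$ at which $m-1$ types are each torn between two features. For generic costs, small perturbations can resolve these ties in any combination. By multilinearity, one combination yields $m$ independent directions. ∎

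**Remark 5.2.** Genericity is needed, since types with proportional costs behave as one. Knowledge of the costs is also needed for a one-epoch guarantee: for any fixed model, an open set of cost profiles sends all types to the same feature. Each tie-break can be found by solving at most $(2d)^l$ linear programs, one per assignment of signed features to types. The theorem concerns rank and gives no bound on conditioning.

## 6 Conclusion

For a population with bounded elasticity, one choice among equally good fits is nearly as informative as a controlled trial. That choice can be made by convex optimization and invites little extra gaming. We leave open whether the tie-break of Theorem 5.1 can be found in time polynomial in $l$, and how well conditioned it can be made.

## Appendix A. Proofs for Sections 3 and 4

### A.1 Preliminaries

For a positive definite form $A$ we use the identities
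$$e^\top A^{-1}e=\sup_v\big(2\langle e,v\rangle-v^\top Av\big)=\sup_{v\neq0}\frac{\langle e,v\rangle^2}{v^\top Av}.\tag{4}$$
If $A\succeq0$ is singular, the first supremum is infinite for some member $e$ of any orthonormal basis.

The following lemma is where elasticity enters Theorems 4.1 and 4.5.

**Lemma A.1 (Curvature requires investment).** *For a $(q,\tau)$-elastic population and fixed $\beta\ne0$, as $v\to0$,*
$$G(\beta+v)^2\le G(\beta)^2+2\beta^\top M(\beta)v+(2q+1)\,v^\top(M(\beta)+\tau I)v+o(\|v\|_2^2).$$

*Proof.* Put $w_j=\beta_j^2$ and $m_j=m_j(\beta)$. Let $J$ be the almost surely unique maximizer of $a_j^2w_j$. For $h\in\mathbb R^d$ define
$$D_a(h)=\max_ja_j^2(w_j+h_j)-a_J^2(w_J+h_J)\ge0,\qquad D(h)=\mathbb E\,D_a(h).$$
With $h_j=2\beta_jv_j+v_j^2$ we have
$$G(\beta+v)^2=G(\beta)^2+2\beta^\top M(\beta)v+v^\top M(\beta)v+D(h).\tag{5}$$

*Reduction to one coordinate.* We claim that
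$$D_a(h)\le\tfrac12\sum_jD_a(2h_je_j).\tag{6}$$
Let $i$ attain the maximum in $D_a(h)$. If $i=J$, the left side is zero. Otherwise,
$$D_a(h)=\tfrac12\big[a_i^2(w_i+2h_i)-a_J^2w_J\big]+\tfrac12\big[a_i^2w_i-a_J^2(w_J+2h_J)\big].$$
The two brackets are at most $D_a(2h_ie_i)$ and $D_a(2h_Je_J)$. This proves (6).

*One coordinate.* Let $m_j[r]$ be the value of $m_j$ after $\beta_j^2$ is replaced by $w_j+r>0$. The convex function $r\mapsto D(re_j)$ vanishes at $0$ and has derivative $m_j[r]-m_j$.

Suppose $w_j>0$ and $|r|<w_j$. The function $m_j[\cdot]$ is nondecreasing. Applying Definition 3.1 from the smaller of the two weights to the larger gives
$$\big|m_j[r]-m_j\big|\le(m_j+\tau)\,\big|(1+r/w_j)^{q/2}-1\big|.$$
Integrating, $D(re_j)\le q(m_j+\tau)r^2/(4w_j)+O(|r|^3)$. At $r=2h_j=4\beta_jv_j+2v_j^2$ this yields
$$\tfrac12D(2h_je_j)\le2q(m_j+\tau)v_j^2+O(|v_j|^3).$$

Suppose instead $w_j=0$, so that $m_j=0$ and $h_j=v_j^2$. Since $\beta\ne0$, dominated convergence gives $m_j[r]\to0$ as $r\downarrow0$. Hence $D(re_j)\le r\,m_j[r]=o(r)$, and $D(2h_je_j)=o(v_j^2)$.

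Summing these bounds in (6) and substituting in (5) proves the lemma. ∎

### A.2 Proof of Theorem 4.1

Fix $\beta^0\in L$ with $G(\beta^0)=G_0$. For $y\in U$ let
$$f(y)=\max_{u\in U}\ \langle y,u\rangle-\tfrac12G(\beta^0+u)^2 .$$
The function $f$ is finite and convex, with at most quadratic growth. For almost every $y$ it is differentiable, and the maximizer $u(y)=\nabla f(y)$ is then unique. The algorithm posts $\hat\beta=\beta^0+u(sg)$.

This vector is almost surely nonzero. That is clear if $0\notin L$. If $0\in L$, small positive multiples of $g$ do strictly better than $0$ in Step 3.

**Size of the solution.** Write $u=u(sg)$. Comparing $\hat\beta$ with $\beta^0$ gives
$$G(\hat\beta)^2-G_0^2\le2s\langle g,u\rangle\le2s\,G_*(g)\big(G(\hat\beta)+G_0\big).$$
Therefore
$$G(\hat\beta)\le G_0+2sG_*(g),\qquad\langle g,u\rangle\le2G_0G_*(g)+2sG_*(g)^2 .$$
If $G_0>0$, the first bound and Minkowski's inequality give
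$$\big(\mathbb E\,G(\hat\beta)^2\big)^{1/2}\le G_0+2s\sqrt W=(1+\eta)G_0.$$
In all cases, the second bound gives
$$\frac{\mathbb E\langle g,u\rangle}{s}\le\frac{2G_0\sqrt W}{s}+2W\le\Big(2+\frac4\eta\Big)W.\tag{7}$$

**Little information forces sensitivity.** Fix $y$ with a unique maximizer and $\beta=\beta^0+u(y)\ne0$. Let $H(y)=(2q+1)(M(\beta)+\tau I)_U$. For $e,v\in U$, use $u(y)\pm tv$ as a candidate in the definition of $f(y\pm te)$. By Lemma A.1,
$$f(y+te)+f(y-te)-2f(y)\ge t^2\big(2\langle e,v\rangle-v^\top H(y)v\big)-o(t^2).$$
Divide by $t^2$, take the lower limit as $t\to0$, and then take the supremum over $v$. Summing over an orthonormal basis $e^1,\dots,e^k$ of $U$ and using (4), we obtain
$$\liminf_{t\to0}\ \sum_{i=1}^k\frac{f(y+te^i)+f(y-te^i)-2f(y)}{t^2}\ge\operatorname{tr}H(y)^{-1}.\tag{8}$$

**Averaging over the tilt.** The Gaussian convolution $F(z)=\mathbb Ef(z+sg)$ is smooth. Integration by parts gives
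$$\operatorname{tr}\nabla^2F(0)=\mathbb E\langle g,\nabla f(sg)\rangle/s.$$
This is valid because $f$ is locally Lipschitz and its gradient grows at most linearly. The second differences in (8) are nonnegative by convexity. Fatou's lemma and (7) thus yield
$$\mathbb E\operatorname{tr}H(sg)^{-1}\le\operatorname{tr}\nabla^2F(0)\le(2+4/\eta)W.$$
Since $V_\tau(\hat\beta)=(2q+1)\operatorname{tr}H(sg)^{-1}$, the theorem follows. ∎

### A.3 Remaining proofs for Section 4

**Proof of Theorem 4.2.** Give $\beta^*-\beta^0$ the prior $N(0,r^2I)$ on $U$. Almost surely $x_t\perp U$, and the experimenter's choices depend on $\beta^*$ only through observed data. The posterior is therefore Gaussian with precision
$$P=\Big(r^{-2}I+\sigma^{-2}\sum_t\Delta_t\Delta_t^\top\Big)_U.$$
The Bayes risk is $\mathbb E\operatorname{tr}P^{-1}$, which is at least $\operatorname{tr}(\mathbb EP)^{-1}$ by Jensen's inequality.

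Choose $C$ with $\|v\|_2^2\le CG(v)^2$ for all $v$. By (1), $v^\top(\mathbb EP)v\le(C/r^2+n/\sigma^2)G(v)^2$ on $U$. By (4),
$$\operatorname{tr}(\mathbb EP)^{-1}=\mathbb E_g\sup_{v\in U\setminus\{0\}}\frac{\langle g,v\rangle^2}{v^\top(\mathbb EP)v}\ge\frac{W}{C/r^2+n/\sigma^2}.$$
Let $r\to\infty$. ∎

**Proof of Corollary 4.3.** In case 1, let $z_t$ be the projection of $\Delta_t$ onto $U$. In case 2, let $z_t=\bar x_t$. Given $\hat\beta$, these regressors are i.i.d. With $M=M(\hat\beta)$, their second-moment matrix $A$ is $M_U$ in case 1 and $\Sigma+M$ in case 2.

We first check that $\mathbb E\operatorname{tr}A^{-1}\le S$. Case 1 is Theorem 4.1. For case 2, write $v=u+u'$ with $u\in U$ and $u'\perp U$. Since $u'^\top Mu'\le G(u')^2\le\rho\,v^\top\Sigma v$,
$$\sqrt{u^\top Mu}\le\sqrt{v^\top Mv}+\sqrt{\rho\,v^\top\Sigma v}\le\sqrt{(1+\rho)\,v^\top Av}.$$
By (4), $e^\top A^{-1}e\le(1+\rho)e^\top M_U^{-1}e$ for $e\in U$. Since $A\succeq\Sigma$, also $e^\top A^{-1}e\le e^\top\Sigma^\dagger e$ for $e\perp U$. Summing over a basis and taking expectations proves the claim.

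By Markov's inequality, $\operatorname{tr}A^{-1}\le S/\delta$ with probability at least $1-\delta$. Condition on such a $\hat\beta$, and let $Y_t=A^{-1/2}z_tz_t^\top A^{-1/2}$. Then $\mathbb EY_t=I$ and $\|\mathbb EY_t^2\|\le\nu:=\mu_4(S/\delta)^2$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
$$\mathbb Ee^{-\theta Y_t}\preceq e^{-\theta+\theta^2\nu/2}I\qquad(\theta>0).$$

For independent symmetric matrices $X_t$ and $\theta>0$, the master bound [15, Theorem 3.6] states that
$$\Pr\Big[\lambda_{\max}\Big(\sum_tX_t\Big)\ge b\Big]\le e^{-\theta b}\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{\theta X_t}\Big).$$
Take $X_t=-Y_t$, $b=-n/2$ and $\theta=1/(2\nu)$. The right side is at most $de^{-n/(8\nu)}\le\delta$.

So the event $\mathcal E$ that $\sum_tz_tz_t^\top\succeq nA/2\succ0$ has probability at least $1-2\delta$. On $\mathcal E$, the mean squared error given $\hat\beta$ and the regressors is $\sigma^2\operatorname{tr}(\sum_tz_tz_t^\top)^{-1}$. Hence $\mathbb E[\|\tilde\beta-\beta^*\|_2^2\mathbf 1_{\mathcal E}]\le2\sigma^2S/n$. Markov's inequality finishes the proof. ∎

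**Proof of Theorem 4.5.** Suppose $G_0>0$, and minimize over $L$ the function
$$R(\beta)=G(\beta)^2-\eta\,(\beta-\beta^0)^\top Q(\beta-\beta^0).$$
By (1), $R(\beta)\ge G(\beta)^2-\eta(G(\beta)+G_0)^2$, so a minimizer $\beta$ exists. From $R(\beta)\le R(\beta^0)=G_0^2$ we get $G(\beta)-G_0\le\eta(G(\beta)+G_0)$, which is the stated bound on $G(\beta)$. For $v\in U$, minimality and Lemma A.1 give
$$0\le R(\beta+tv)+R(\beta-tv)-2R(\beta)\le2t^2\big[(2q+1)v^\top(M(\beta)+\tau I)v-\eta\,v^\top Qv\big]+o(t^2).$$
This proves the matrix inequality.

Now suppose $G_0=0$, so $L=U$. We may assume $Q_U\ne0$. Let $\beta$ maximize $v^\top Qv$ subject to $v\in U$ and $G(v)=1$, with value $\gamma\in(0,1]$. Then $\beta$ minimizes $G(v)^2-v^\top Qv/\gamma$ over $U$. The same argument applies with $1/\gamma\ge\eta$ in place of $\eta$. ∎

**Proof of Proposition 4.6.** Use the Fréchet population with $p=q+2$ and $d=p+1$. Let $U$ consist of the vectors with $v_d=0$ and $v_j=r\cos(\pi j/p-\phi)$ for $j\le p$, where $r,\phi\in\mathbb R$. Let $L=e_d+U$.

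The functions $\cos^2$ and $\cos^p$ contain only the frequencies $2h$ with $0\le h\le p/2$. For $h\ge1$ these sum to zero over the points $\pi j/p$. So $\|v\|_2$ and $\|v\|_p$ do not depend on $\phi$. It follows that $G(v)^2=\gamma\|v\|_2^2$ on $U$ for some $\gamma>0$, and $W=2/\gamma$.

Fix $v\in U\setminus\{0\}$ and a unit vector $w\in U$ orthogonal to it. By (3), the gradient of $G^2$ at $v$ is $2M(v)v$. Its projection onto $U$ is $2\gamma v$, so $v$ is an eigenvector of $M(v)_U$ with eigenvalue $\gamma$. The first derivative of $\Gamma\|v+tw\|_p^2$ vanishes at $t=0$, so its second derivative there is $2(p-1)w^\top M(v)w$. This must equal $2\gamma$. The other eigenvalue is thus $\gamma/(q+1)$, and
$$V(v)=(q+2)/\gamma=(q+2)W/2.$$

By (3), $M(e_d+v)_U\preceq M(v)_U$ and $M(e_d)_U=0$. This proves the lower bound on all of $L$. An experimenter who dictates the response to $v$ or to $w$ with equal probability has $Q_U\succeq\frac\gamma2I$, and hence $\operatorname{tr}Q_U^{-1}\le2W$. ∎

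**Proof of Proposition 4.7.** Fix $\beta\ne0$ and $j$. Let $\beta^-$ be $\beta$ with its $j$th coordinate divided by $\Lambda$. If $j$ is strictly best for $a$ at $\beta^-$, then for all $i\ne j$,
$$a_j'|\beta_j|\ge a_j|\beta_j|>\Lambda a_i|\beta_i|\ge a_i'|\beta_i|.$$
Thus $m_j'(\beta)\ge m_j(\beta^-)\ge\Lambda^{-q}m_j(\beta)$, and $V'\le\Lambda^qV$. Also $G'\le\Lambda G$, so $W\le\Lambda^2W'$. Theorem 4.1 gives the upper bound.

For the lower bound, take $d=2$, $\Sigma=0$ and Fréchet $a$. By symmetry, assume the rule posts $|\beta_1|\le|\beta_2|$ with probability at least $1/2$. Let $a'=(a_1,\Lambda a_2)$. On that event, (3) gives $m_1'\le\Gamma\Lambda^{-q}$. So $\mathbb EV'\ge\Lambda^q/(2\Gamma)$, while $W'\le4/\Gamma$ by (2). ∎

### A.4 Verification of Example 3.2

Ties have probability zero because the noise has a density. Condition on $\bar a$ and on all $\xi_i$ with $i\ne j$. Feature $j$ is chosen exactly when $\xi_j$ exceeds a threshold $z_0\in[-\infty,\infty]$. Multiplying $\beta_j$ by $r$ lowers the threshold by $t=(\log r)/\omega$. If $\varphi$ is the density of $\xi_j$, the conditional value of $m_j$ becomes
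$$I(t)=\bar a_j^2\int_{z_0-t}^\infty e^{2\omega z}\varphi(z)\,dz .$$

For Laplace noise, $\varphi(z-t)\le e^t\varphi(z)$. A change of variables gives $I(t)\le e^{(1-2\omega)t}I(0)=r^{1/\omega-2}I(0)$. Now take expectations.

For Gaussian noise, $I(t)=b\,\bar\Phi(z_0-2\omega-t)$, where $\bar\Phi$ is the Gaussian tail and $b=\bar a_j^2e^{2\omega^2}$. Let $z_\theta=\sqrt{2\log(1/\theta)}$. The standard bound $\varphi(z)\le(1+\max(z,0))\bar\Phi(z)$ covers $z\le z_\theta$, and $\varphi(z)\le\theta$ for $z\ge z_\theta$. Hence $I'\le(1+z_\theta)(I+\theta b)$, and
$$I(t)+\theta b\le r^{q}\,(I(0)+\theta b).$$
Take expectations, using $\mathbb Eb=\mathbb Ea_j^2$. Increasing the additive term to $\tau$ on both sides preserves the inequality.

For the Fréchet population, the variables $(a_j|\beta_j|)^{-p}$ with $\beta_j\neq0$ are independent exponentials with rates $|\beta_j|^p$. So $\max_ja_j|\beta_j|$ is distributed as $\|\beta\|_pa_1$. It is independent of the maximizing index, which equals $j$ with probability $|\beta_j|^p/\|\beta\|_p^p$. This gives (3), and (3) gives $q$-elasticity. ∎

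## Appendix B. Proof of Theorem 5.1

We use two classical results.

- **Borsuk–Ulam [11].** A continuous odd map from the unit sphere of $\mathbb R^k$ to $\mathbb R^h$, with $h\le k-1$, has a zero.
- **Sard [12].** For a smooth map from an open subset of $\mathbb R^k$ to $\mathbb R^N$, almost every $y\in\mathbb R^N$ is a regular value. That is, the derivative is surjective at every preimage of $y$.

**Lemma B.1.** *Fix a subspace $U\subseteq\mathbb R^d$ of dimension $k\ge1$, and let $m=\min(k,l)$. For almost every $(a^1,\dots,a^l)$ there is $v\in U$ at which each type $i$ has a unique best feature $j_i$, and the functionals $u\mapsto u_{j_i}$ for $i\le m$ are linearly independent on $U$.*

*Proof.* **Generic costs.** Consider a family $\mathcal T=(T_1,\dots,T_l)$ of nonempty subsets of $[d]$, and let $b_i=\min T_i$. On the open subset of $U$ where all coordinates in $\bigcup_iT_i$ are nonzero, define
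$$F_{\mathcal T}(v)=\big(\log|v_j|-\log|v_{b_i}|\big)_{i\le l,\ j\in T_i\setminus\{b_i\}}.$$
Every type $i$ is indifferent among the features of $T_i$ exactly when $F_{\mathcal T}(v)$ equals
$$y_{\mathcal T}=\big(\log a^i_{b_i}-\log a^i_j\big)_{i\le l,\ j\in T_i\setminus\{b_i\}}.$$
The vector $y_{\mathcal T}$ is a surjective linear function of the log-reaches, and there are finitely many families. By Sard's theorem, for almost every reach profile, $y_{\mathcal T}$ is a regular value of $F_{\mathcal T}$ for all $\mathcal T$. Fix such a profile.

**A direction with many ties.** Define
$$f_i(v)=\sum_j\operatorname{sgn}(v_j)\Big(a^i_j|v_j|-\max_{j'\ne j}a^i_{j'}|v_{j'}|\Big)_+ .$$
The $j$th term has absolute value at most $a^i_j|v_j|$, so $f_i$ is continuous. It is also odd. At most one term is nonzero, and for $v\ne0$ we have $f_i(v)=0$ exactly when type $i$ has several best features. By Borsuk–Ulam, some unit vector $v^0\in U$ satisfies
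$$f_1(v^0)=\dots=f_{m-1}(v^0)=0.$$
Let $T_i$ be the set of best features of type $i$ at $v^0$. Then $|T_i|\ge2$ for $i<m$, and $v^0_j\ne0$ for all $j\in\bigcup_iT_i$. Since $F_{\mathcal T}(v^0)=y_{\mathcal T}$, the derivative of $F_{\mathcal T}$ at $v^0$ is surjective.

**Choosing the features.** For $j\in\bigcup_iT_i$, define $\ell_j(u)=u_j/v^0_j$ on $U$. The components of the derivative are the functionals $\ell_j-\ell_{b_i}$, so these are linearly independent. They all vanish at $v^0$, whereas $\ell_{b_m}(v^0)=1$. Pick $b_i'\in T_i\setminus\{b_i\}$ for $i<m$. Then
$$(\ell_{b_1'}-\ell_{b_1})\wedge\dots\wedge(\ell_{b_{m-1}'}-\ell_{b_{m-1}})\wedge\ell_{b_m}\ne0 .$$
Some term in the expansion of this product is nonzero. It gives $j_i\in T_i$ for $i\le m$ such that $\ell_{j_1},\dots,\ell_{j_m}$ are independent. For $i>m$, set $j_i=b_i$.

**Breaking the ties.** Because its derivative is surjective, $F_{\mathcal T}$ maps every neighborhood of $v^0$ onto a neighborhood of $y_{\mathcal T}$. So there are points $v$ arbitrarily close to $v^0$ at which every type $i$ strictly prefers $j_i$ to the rest of $T_i$. By continuity, features outside $T_i$ remain strictly worse. ∎

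**Main proof.** Let $D$ be the set of features modified so far. The initial data span $U^\perp$, and every $x_t$ lies in $U^\perp$. The orthogonal complement of the span of all observations is therefore
$$U_D=\{u\in U:u_j=0\text{ for all }j\in D\}.$$
The least-squares solutions form a translate of $U_D$. There are finitely many sets $D$, so for almost every profile, Lemma B.1 holds for all nonzero $U_D$ simultaneously.

In each epoch, take any least-squares solution $\beta$ and the vector $v\in U_D$ given by the lemma. Post $\beta+\alpha v$, with $\alpha$ large enough that each type's unique best feature is the same as at $v$. If all types appear, $\dim U_D$ falls by $\min(\dim U_D,l)$. It reaches zero after $\lceil k/l\rceil$ epochs.

Conversely, if agents of one type respond alike, an epoch adds at most $l$ features to $D$. It thus lowers $\dim U_D$ by at most $l$, so $\lceil k/l\rceil$ epochs are necessary. ∎
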